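# Lower Bounds for Multilevel Trace Estimation with Lanczos Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel trace estimator of Hallman and Troester uses Chebyshev approximations as its levels. We show that replacing them by Lanczos quadrature can increase the cost by a power of the dimension. Let $\mathbf A$ be a large symmetric $d\times d$ matrix with spectrum in $[0,1]$. Suppose that $\operatorname{tr}(\mathbf A^{p/2})$, $1/2<p<2$, is wanted to root mean square error $\varepsilon\le\sqrt d/\operatorname{polylog}d$, using Rademacher or Gaussian probes. With Gauss, Gauss–Radau, or Gauss–Lobatto levels, the worst-case cost is $d^{1+1/(2p)}/\varepsilon^2$ matrix-vector products up to logarithmic factors, even if the levels and sample sizes are chosen with full knowledge of $\mathbf A$. Chebyshev levels need only $O(d/\varepsilon^2+(d/\varepsilon)^{1/p})$. We also construct a log-determinant problem on which Chebyshev levels need about $\sqrt d$ products and these Lanczos levels need about $d$. For Rademacher probes and parameters fixed in advance, the lower bound for $\operatorname{tr}(\mathbf A^{p/2})$ extends to all moment-based rules that are exact when the Lanczos process terminates.

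## 1. Introduction

Let $\mathbf A\in\mathbb R^{d\times d}$ be symmetric with spectrum in $[0,1]$, and suppose we want to estimate $\operatorname{tr}f(\mathbf A)$ from matrix-vector products (matvecs). Hutchinson's method averages samples of
$$Y=\mathbf z^Tf(\mathbf A)\mathbf z,$$
where $\mathbf z$ is a random probe vector. Each sample must itself be approximated. Hallman and Troester [7] lower the cost by applying multilevel Monte Carlo [5] to a sequence of Chebyshev approximations, and they remark that Lanczos quadrature could supply the levels instead.

That substitution is the most natural way to try to improve their method. Lanczos quadrature [1, 6, 14] adapts to the spectrum, and it obeys the same error bound as the best uniform polynomial approximation, up to a factor of two [2]. Potapczynski et al. [10] use randomly truncated Lanczos runs for log-determinants, with the truncation guided by the decay of this error. One might therefore expect the following principle to hold:

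> With well-chosen levels, a multilevel Lanczos estimator is never much more expensive than a multilevel Chebyshev estimator.

This article shows that the principle is false. For Schatten norms, it also determines the worst-case cost of the Lanczos version up to logarithmic factors.

The closest earlier work we know concerns the stability of the Lanczos process. O'Leary, Strakoš, and Tichý [9] show that Gauss quadrature can be sensitive to small deterministic changes in the measure. In the other direction, Deift and Trogdon [3] show that the conjugate gradient error is almost deterministic for well-conditioned Wishart matrices. Dereziński, Epperly, and Meyer [4] bound the matvec complexity of spectral sums from below by a polynomial approximation degree. Their bound applies to all algorithms, so it cannot separate one choice of levels from another. We know of no earlier lower bound for multilevel Lanczos estimators.

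### 1.1 Our approach

We treat two kinds of functions:

- **(P)** $f(x)=x^{p/2}$ with $1/2<p<2$ fixed. This corresponds to the Schatten $p$-norm, and $p=1$ to the nuclear norm.
- **(L)** $f(x)=\log(x+1/d)$. This gives the log-determinant of $\mathbf A+\mathbf I/d$. In this case we set $p=1$.

The cost of a multilevel method is governed by the *variance* of the approximation errors. In case (P), both the Chebyshev and Lanczos errors after $\ell$ matvecs have size $O(d\ell^{-p})$. The Chebyshev error is a quadratic form in $\mathbf z$, so its standard deviation is only $O(\sqrt d\,\ell^{-p})$. The Lanczos error need not average out in this way, and its standard deviation is guaranteed to reach $O(\sqrt d)$ only at depth
$$D=d^{1/(2p)}.$$

We construct one matrix on which every depth up to nearly $D$ is too noisy to be useful. It has a few eigenvalues of high multiplicity and a grid of eigenvalues of low multiplicity. The former make the quadrature error large. The random weights on the latter control how large it is.

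### 1.2 Summary of contributions

The lower bounds below hold for large $d$ and root mean square error $\varepsilon\le\sqrt d/\operatorname{polylog}d$. They concern the stated classes of estimators, not arbitrary matvec algorithms.

- Theorem 4.1 gives a sparse matrix on which every multilevel estimator with Gauss, Radau, or Lobatto levels costs at least $dD/(\varepsilon^2\operatorname{polylog}d)$. It covers (P) and (L), Rademacher and Gaussian probes, and levels tailored to the matrix.
- Theorem 3.1 shows that this bound is sharp in case (P), up to logarithmic factors. It also shows that, in case (P), Lanczos quadrature is harmless if it is used only at the top level.
- Corollary 4.5 gives quadratic separations between estimators on the same matrix.
- Theorem 5.2 extends the lower bound to all rules that are exact upon termination. It assumes case (P), Rademacher probes, and parameters fixed in advance.

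### 1.3 Outline

Section 2 collects facts about multilevel estimators, Chebyshev polynomials, and quadrature. Section 3 proves the upper bounds. Section 4 treats Gauss-type levels, Section 5 treats general terminating rules, and Section 6 concludes.

### 1.4 Notation

We write $\mathbb E$, $\mathbb V$, and $\operatorname{sd}$ for expectation, variance, and standard deviation, and $\|q\|=\max_{[0,1]}|q|$. Probes have independent Rademacher entries or independent standard Gaussian entries. In both cases $\mathbb V[\mathbf z^T\mathbf B\mathbf z]\le2\|\mathbf B\|_F^2$ for symmetric $\mathbf B$. We set
$$J=\lceil\log^2d\rceil,\qquad \mathbf U=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
Positive constants $c,C$ depend only on $p$ and may change from line to line. We assume that $d$ is sufficiently large. A quantity is *negligible* if it is $O(d^{-k})$ for every fixed $k$, as $e^{-cJ}$ is.

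## 2. Background

### 2.1 Multilevel Monte Carlo

Let $P_1,\dots,P_L$ be approximations to $Y$ with *depths* $\ell_1\le\dots\le\ell_L$, where a level of depth $\ell$ is charged $\ell$ matvecs. Put $P_0=0$ and $\ell_0=0$. Given sample sizes $m_k\ge1$ and independent probes, the multilevel estimator is
$$\Gamma=\sum_{k=1}^L\frac1{m_k}\sum_{i=1}^{m_k}(P_k-P_{k-1})(\mathbf z^{(i,k)}).$$
Its cost is $\sum_km_k\ell_k$ and its bias is $\mathbb E[P_L-Y]$. Its variance is $\sum_kV_k/m_k$, where $V_k=\mathbb V[P_k-P_{k-1}]$. We say that it has *error* $\varepsilon$ if $\mathbb E(\Gamma-\operatorname{tr}f(\mathbf A))^2\le\varepsilon^2$.

**Lemma 2.1.** *If $\Gamma$ has error $\varepsilon$ and $0\le j<L$, then its cost is at least $\ell_{j+1}\mathbb V[P_L-P_j]/\varepsilon^2$.*

*Proof.* By the triangle and Cauchy–Schwarz inequalities,
$$\mathbb V[P_L-P_j]\le\Big(\sum_{k>j}\sqrt{V_k}\Big)^2\le\sum_{k>j}\frac{V_k}{m_k}\sum_{k>j}m_k\le\varepsilon^2\sum_{k>j}m_k.$$
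Each of these samples costs at least $\ell_{j+1}$. ∎

### 2.2 Chebyshev approximation

Write $f(x)=\sum_kc_kT_k(1-2x)$, and let $f_\ell$ be the partial sum of degree $\ell$. With $x=\sin^2(\varphi/2)$ we have $T_k(1-2x)=\cos k\varphi$. In case (P), the classical Fourier series of $|\sin(\varphi/2)|^p$ has $c_1<0$ and $c_{k+1}/c_k=(k-p/2)/(k+1+p/2)$ for $k\ge1$. Hence
$$-c_k\asymp k^{-1-p}\quad(k\ge1),\qquad \|f-f_\ell\|\le C\ell^{-p}.\tag{2.1}$$
The levels in [7] are partial sums of a degree-$n$ interpolant. By aliasing, these differ from the $f_\ell$ by at most $\sum_{k>n}|c_k|$, which affects none of our bounds.

We need two standard inequalities [13] for a polynomial $q$ of degree at most $n$. Iterating Markov's inequality gives
$$\|q^{(k)}\|\le(2n^2)^k\|q\|.\tag{2.2}$$
Discrete orthogonality and Cauchy–Schwarz give, for integers $M>n$ and real $x$,
$$q(x)^2\le\frac{2n+1}{M}\,\max_{k\le n}T_k(1-2x)^2\,\sum_{j=1}^Mq\Big(\sin^2\frac{(2j-1)\pi}{4M}\Big)^2.\tag{2.3}$$

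### 2.3 Lanczos quadrature

If $\mathbf A$ has orthonormal eigenpairs $(\lambda_i,\mathbf q_i)$, then $Y=\int f\,d\mu$ for the measure $\mu=\sum_i(\mathbf q_i^T\mathbf z)^2\delta_{\lambda_i}$. Choose
$$\omega(x)\in\{1,\ x,\ 1-x,\ x(1-x)\}.$$
The *Gauss-type rule* of depth $\ell\ge1$ has as its nodes the zeros of $\omega$ and the zeros of the degree-$\ell$ orthogonal polynomial for $\omega\mu$. It is exact through degree $2\ell-1+\deg\omega$. The four choices give the Gauss rule, the two Radau rules, and the Lobatto rule [6]. Each needs at least $\ell$ matvecs. If $\omega\mu$ has at most $\ell$ atoms, the rule is taken to return $Y$.

Both of our functions have the form
$$f(x)=f(1)+\int_0^\infty\Big(\frac1{1+t}-\frac1{x+t}\Big)\rho(dt).$$
In case (P), $\rho(dt)=\pi^{-1}\sin(\pi p/2)\,t^{p/2}dt$. In case (L), $\rho$ is Lebesgue measure on $(1/d,\infty)$. Define
$$\kappa(x,t)=\frac{\omega(x)}{|\omega(-t)|(x+t)}.$$
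Checking the four choices of $\omega$ gives
$$\kappa(x,t)\le1/t\quad(0\le x\le1),\qquad \kappa(x,t)\ge c/x\quad(t/4\le x\le1/2).\tag{2.4}$$

The next lemma is a form of the classical error formula for these rules [6]. For the Gauss rule, the function $\psi$ is, up to sign, the Hermite interpolation error, which Rinelli, Simunec, and Vermeiren [12] use for a different purpose.

**Lemma 2.2.** *The error of a Gauss-type rule is $\pm F(\mu)$, with a sign depending only on $\omega$, where*
$$F(\mu)=\int\Big(\min_{\deg r\le\ell,\ r(-t)=1}\int\kappa(x,t)r(x)^2\,d\mu(x)\Big)\rho(dt).$$
*If $\omega\mu$ has more than $\ell$ atoms, the minimizer $r_t$ is a multiple of its degree-$\ell$ orthogonal polynomial. Setting $\psi(x)=\int\kappa(x,t)r_t(x)^2\rho(dt)$, we have, for every measure $\mu'$ on $[0,1]$,*
$$F(\mu)=\int\psi\,d\mu,\qquad F(\mu')\le\int\psi\,d\mu',\qquad 0\le F(\mu)\le J\mu([0,1)).\tag{2.5}$$

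*Proof.* If $\omega\mu$ has at most $\ell$ atoms, take $r_t$ to vanish on them. Then both the error and $F(\mu)$ are zero.

Otherwise, let $r_t$ be the orthogonal polynomial scaled so that $r_t(-t)=1$. Any competitor has the form $r_t+(x+t)q$ with $\deg q<\ell$. The cross term vanishes by orthogonality, so $r_t$ is the minimizer. The polynomial
$$\frac{1-\omega(x)r_t(x)^2/\omega(-t)}{x+t}$$
is integrated exactly by the rule and equals $1/(x+t)$ at the nodes. The error for $1/(x+t)$ is therefore $\pm\int\kappa r_t^2\,d\mu$. Integrating against $\rho$ gives the formula for $F$.

Using $r_t$ as a competitor for $\mu'$ gives $F(\mu')\le\int\psi\,d\mu'$. The competitor $r=(1-x)/(1+t)$, together with (2.4), gives
$$F(\mu)\le\mu([0,1))\int\frac{\rho(dt)}{t(1+t)^2}\le J\mu([0,1)).\qquad∎$$

**Example 2.3.** Take $f(x)=\sqrt x$, Rademacher probes, and $\mathbf A=\mathbf 0_N\oplus h\mathbf I_N\oplus\mathbf U$ with $h=N^{-1/3}$. Then $\mathbb V[Y]=1$. With probability $1/2$ the probe misses the eigenvalue $1$, and the two-point Gauss rule is exact.

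Otherwise $\mu=N\delta_0+N\delta_h+2\delta_1$. For $h\le t\le2h$, Lagrange interpolation gives $1\le C(|r_t(0)|+|r_t(h)|+h^2|r_t(1)|)$. Thus
$$F(\mu)\ge c\,h^{3/2}\min(N/h,\,h^{-4})=cN^{5/6}.$$
A single eigenvalue has raised the standard deviation from $1$ to at least $cd^{5/6}$.

## 3. Upper bounds

The following bounds come from the usual multilevel calculation [5].

**Theorem 3.1.** *In case (P), let $0<\varepsilon\le\sqrt d$. For every $\mathbf A$ with spectrum in $[0,1]$, error $\varepsilon$ can be attained at the following costs:*

1. *$O(dD/\varepsilon^2)$ with Gauss levels.*
2. *$O(d/\varepsilon^2+(d/\varepsilon)^{1/p})$ with Chebyshev levels.*
3. *$O(d/\varepsilon^2+n)$ with Chebyshev levels below a Gauss top level of depth $n$. Here $n$ is any depth at which the Gauss error has root mean square at most $\varepsilon/4$.*

*The parameters in parts 1 and 2 do not depend on $\mathbf A$.*

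*Proof.* Suppose that $\ell_k\asymp2^k\ell_1$ and $V_k\le Cd\,4^{-pk}$. Take $m_k=\lceil C'd\varepsilon^{-2}2^{-k(p+1/2)}\rceil$ with $C'$ large. Since $p>1/2$, the variance is at most $\varepsilon^2/2$ and the cost is $O(\ell_1d/\varepsilon^2+\ell_L)$.

For part 1, the Gauss rule has nodes in $[0,1]$ and positive weights summing to $\mathbf z^T\mathbf z$. By (2.1), its error at depth $\ell$ has root mean square at most $Cd\ell^{-p}$. Also $\mathbb V[Y]\le2d$. The depths $\ell_k=2^{k-1}\lceil D\rceil$ therefore satisfy the variance condition. The bias is at most $\varepsilon/2$ for some $\ell_L=O((d/\varepsilon)^{1/p})$, and
$$(d/\varepsilon)^{1/p}=D(\sqrt d/\varepsilon)^{1/p}\le Dd/\varepsilon^2.$$

For part 2, take $P_k=\mathbf z^Tf_{\ell_k}(\mathbf A)\mathbf z$ with $\ell_k=2^{k-1}$, and stop at the same order of depth. The variance condition follows from (2.1).

For part 3, keep the Chebyshev levels with $\ell_k<n$ and append the Gauss level. Then $V_L\le\varepsilon^2/8+Cd\,4^{-pL}$, and the bias is at most $\varepsilon/4$. The same sample sizes give mean square error at most $(1/2+1/8+1/16)\varepsilon^2$. ∎

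## 4. Lower bounds for Gauss-type levels

Put $K=\lfloor D/J^2\rfloor$.

**Theorem 4.1.** *In each of the cases (P) and (L), there is a positive definite $\mathbf A$ with $\|\mathbf A\|_2\le1$, at most two nonzeros per row, and at most $D$ distinct eigenvalues, for which the following hold with either kind of probe.*

1. *The error of every Gauss-type rule of depth $\ell\le K/2$ has standard deviation at least $J^{-C}\sqrt d$.*
2. *If $0<\varepsilon\le J^{-C}\sqrt d$, every multilevel estimator with Gauss-type levels and error $\varepsilon$ on $\mathbf A$ costs at least $J^{-C}dD/\varepsilon^2$.*

*In part 2 the rules, depths, and sample sizes may depend on $\mathbf A$.*

In particular, part 2 applies to the levels that the dynamic program of [7] would select if it were given the exact variances.

### 4.1 The matrix

Set $(\alpha,\beta)=(p/2,0)$ in case (P) and $(\alpha,\beta)=(0,1)$ in case (L), so that $2\alpha+\beta=p$. We use two families of nodes.

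- The *light* nodes are $y_j=\sin^2\frac{(2j-1)\pi}{4K}$ for $1\le j\le K$. Each has multiplicity $J$.
- The *heavy* nodes are $h_{s,j}=4^{-s}\sin^2\frac{(2j-1)\pi}{4J}$ for $1\le j\le J$ and $1\le s\le\lceil\log_2K\rceil$. Each has multiplicity $N_s=\lfloor J^{-20}2^{-\beta s}d\rfloor\ge J$.

There are fewer than $J^2$ heavy nodes. Nodes that happen to coincide are listed separately.

For each node $\lambda$ of multiplicity $N$, place $N$ copies of the block $\mathbf I_2-(1-\lambda)\mathbf U$ on the diagonal of $\mathbf A$. This uses at most $2J^{-18}d$ blocks. Fill the rest of the diagonal with ones. The matrix has at most $K+J^2\le D$ distinct eigenvalues.

Block $i$ has eigenvalues $\lambda$ and $1$. Its contribution to $\mu$ is the weight $w_i=(z_{2i-1}+z_{2i})^2/2$ at $\lambda$ and the weight $(z_{2i-1}-z_{2i})^2/2$ at $1$. Let $\xi_i=z_{2i-1}z_{2i}$ and $\xi_i^+=\max(\xi_i,0)$. Note that $2\xi_i^+\le w_i$.

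Let $\mathcal E$ be the event that all of the following hold:

- For each node of multiplicity $N$, its blocks satisfy $N/2\le\sum w_i\le2N$ and $\sum\xi_i^+\ge N/4$.
- The weight $\mu(\{1\})$ is at least half the multiplicity of the eigenvalue $1$.
- We have $\mathbf z^T\mathbf z\le2d$.

Each condition concerns a sum of at least $J$ independent subexponential variables. Moreover $\mathbb Ew_i=1$ and $\mathbb E\xi_i^+\ge1/\pi>1/4$. By Bernstein's inequality, $\Pr(\mathcal E^c)$ is negligible.

Fix a Gauss-type rule of depth $\ell\le K/2$, and let $F$, $\psi$, and $r_t$ be as in Lemma 2.2. On $\mathcal E$, (2.5) gives
$$\psi(1)\le\frac{F}{\mu(\{1\})}\le\frac{J\cdot4J^{-18}d}{d/4}=16J^{-17}.\tag{4.1}$$

### 4.2 From sensitivity to variance

The function $\psi$ measures how strongly $F$ responds to each weight. The next lemma turns a lower bound on $\psi$ into a lower bound on the variance.

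**Lemma 4.2.** *Let $I$ be a fixed set of nodes, each of multiplicity $N$, and let $\Psi\ge J^{-16}$. If the average of $\psi$ over $I$ is at least $\Psi$ throughout $\mathcal E$, then*
$$\operatorname{sd}(F)\ge\tfrac15\Psi\sqrt{N|I|}-1.$$

*Proof.* Let $i$ range over the $N|I|$ blocks belonging to $I$, and let $\chi_i=\operatorname{sign}\xi_i$. These are independent uniform signs, so
$$\mathbb E\Big[F\sum_i\chi_i\Big]\le\operatorname{sd}(F)\sqrt{N|I|}.$$
Let $F^{(i)}$ be the value of $F$ after negating $z_{2i}$. This operation preserves the law of $\mathbf z$ and negates $\chi_i$. Hence
$$\mathbb E[F\chi_i]=\mathbb E\big[(F-F^{(i)})\mathbf 1_{\xi_i>0}\big].$$
The operation moves weight $2\xi_i$ from the block's node $\lambda$ to $1$. On $\mathcal E$, (2.5) therefore gives $F-F^{(i)}\ge2\xi_i(\psi(\lambda)-\psi(1))$. By (4.1) we have $\psi(1)\le\Psi/8$. So, on $\mathcal E$,
$$\sum_i(F-F^{(i)})\mathbf 1_{\xi_i>0}\ge\sum_{\lambda\in I}\Big(\frac N2\psi(\lambda)-2N\psi(1)\Big)\ge\frac{N|I|\Psi}{4}.$$
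Off $\mathcal E$ the left side is at least $-dJ\,\mathbf z^T\mathbf z$, which contributes a negligible amount to the expectation. Since $\Pr(\mathcal E)\ge4/5$, the claim follows. ∎

### 4.3 The size of the orthogonal polynomial

Let $s$ be the least positive integer with $2^s\ge\ell$. Set
$$a=4^{-s}\in\Big[\frac1{4\ell^2},\frac1{\ell^2}\Big],\qquad \tau=\frac a{2J^2}.$$
Then $\tau\ge D^{-2}\ge d^{-2}$, and in case (L) we have $\tau\ge1/d$. In both cases, therefore,
$$\rho([\tau,2\tau])\ge c\tau^{1+\alpha}\ge cJ^{-4}\ell^{-2-2\alpha}.\tag{4.2}$$
The nodes $h_{s,j}$ lie in $[\tau/2,a]$. We first show that $r_t$ cannot be small on all of them.

**Lemma 4.3.** *On $\mathcal E$, for $\tau\le t\le2\tau$, we have $\|r_t\|\le d^4$ and $\sum_{j=1}^Jr_t(h_{s,j})^2\ge c$.*

*Proof.* Comparison with the constant polynomial gives $\int\kappa r_t^2\,d\mu\le2d/t\le2d^3$. Each light node has weight at least $1$ and satisfies $\kappa(y_j,t)\ge cd^{-2}$. Thus $r_t(y_j)^2\le Cd^5$, and (2.3) with $M=K$ gives $\|r_t\|\le d^4$.

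Let $q$ be the Taylor polynomial of $r_t$ at $0$ of degree $J-1$. By (2.2), on $[-a,a]$ we have
$$|r_t-q|\le d^4\sum_{k\ge J}\frac{2^k}{k!},$$
which is negligible. Apply (2.3) to $q(ax)$ with $M=J$, at the point $x=-t/a$. Since $T_k(1+2t/a)\le T_J(1+2J^{-2})\le e^2$ for $k\le J$, we obtain
$$q(-t)^2\le2e^4\sum_jq(h_{s,j})^2.$$
The claim follows from $r_t(-t)=1$. ∎

The main step is that orthogonality then forces $r_t$ to be large on a short run of light nodes.

**Lemma 4.4.** *Suppose that $J^4\le\ell\le K/2$, and put $b=(24J^3/\ell)^2$. There is a fixed set $I\subset[a,b]$ of light nodes, with $10JK/\ell\le|I|\le11JK/\ell$, such that on $\mathcal E$*
$$\sum_{y\in I}r_t(y)^2\ge cJ^{-22}N_s\qquad(\tau\le t\le2\tau).$$

*Proof.* Write $x=\sin^2\theta$ with $0\le\theta\le\pi/2$, and let $\delta=8J/\ell$. The open $\theta$-intervals of radius $\delta$ centered at $2\delta,4\delta,\dots,2J^2\delta$ are disjoint. They correspond to subsets of $[a,b]$, and $b\le1/2$. One of them contains no heavy node. Call it the *gap*, let $\theta_0$ be its center, and let $I$ be the set of light nodes in it. The light angles have spacing $\pi/(2K)$, which gives the bounds on $|I|$.

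We build a polynomial concentrated on the gap. With $n=\lfloor\ell/J\rfloor$, define
$$\Phi(\theta)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^{2J},\qquad B(\sin^2\theta)=\Phi(\theta-\theta_0)+\Phi(\theta+\theta_0).$$
Then $B$ is a polynomial of degree at most $J(n-1)<\ell$. It satisfies $0\le B\le2$ on $[0,1]$, and $B(x_0)\ge1$ at $x_0=\sin^2\theta_0$. Outside the gap, $n|\sin(\theta\pm\theta_0)|\ge2n\delta/\pi\ge2$, so $B\le2\cdot4^{-J}$ there.

Put $r=r_t$, $g=rB$, and $M=\|g\|$. By Lemma 4.3, $M\le2d^4$, and $g$ is negligible outside the gap.

Let $\eta=1/(40\ell^2)$ and $\zeta=x_0+\mathrm i\eta$. By (2.2), every polynomial $q$ of degree at most $2\ell$ satisfies
$$|q(\zeta)-q(x_0)|\le(e^{1/5}-1)\|q\|\le\|q\|/4.$$
Hence $|B(\zeta)|\ge1/2$ and $|g(\zeta)|\le2M$.

The polynomial $(B(\zeta)r(x)-r(\zeta)B(x))/(x-\zeta)$ has degree less than $\ell$, so it is orthogonal to $r$ with respect to $\omega\mu$. That is,
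$$\int\frac{r^2}{x-\zeta}\,\omega\,d\mu=\frac{g(\zeta)}{B(\zeta)^2}\int\frac{g}{x-\zeta}\,\omega\,d\mu.$$
Taking the imaginary part on the left and the modulus on the right gives
$$\int\frac{r^2}{|x-\zeta|^2}\,\omega\,d\mu\le\frac{8M}{\eta^2}\int|g|\,\omega\,d\mu.\tag{4.3}$$

Let $\omega_*=\max_{[0,b]}\omega$, and note that $\omega_*\ge d^{-2}$. At each node $h=h_{s,j}$ we have $h/b\ge cJ^{-8}$, and hence $\omega(h)\ge cJ^{-8}\omega_*$. Also $|h-\zeta|^2\le2b^2$ and $\mu(\{h\})\ge N_s/2$. By Lemma 4.3, the left side of (4.3) is at least $cJ^{-8}\omega_*N_s/b^2$.

The gap has mass at most $2J|I|$. The right side of (4.3) is therefore at most $16\eta^{-2}\omega_*J|I|M^2$ plus a negligible term. Since $(b/\eta)^2=CJ^{12}$, we conclude that
$$J|I|M^2\ge cJ^{-20}N_s.$$

Finally, $\deg g<2\ell\le K$, so (2.3) gives
$$M^2\le\frac{4\ell}K\sum_{j=1}^Kg(y_j)^2\le\frac{16\ell}K\sum_{y\in I}r(y)^2+\text{negligible}.$$
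Combining the last two displays with $|I|\le11JK/\ell$ proves the lemma. ∎

### 4.4 Proof of Theorem 4.1

*Part 1, for $\ell<J^4$.* Take $I=\{h_{s,1},\dots,h_{s,J}\}$. By (2.4), (4.2), and Lemma 4.3, on $\mathcal E$,
$$\sum_{h\in I}\psi(h)\ge ca^{-1}\rho([\tau,2\tau])\ge cJ^{-4}\ell^{-2\alpha}\ge cJ^{-12}.$$
Lemma 4.2 applies with $\Psi=cJ^{-13}$ and $N=N_s\ge cJ^{-24}d$. It gives $\operatorname{sd}(F)\ge J^{-C}\sqrt d$.

*Part 1, for $J^4\le\ell\le K/2$.* Take $I$ from Lemma 4.4. By (2.4), (4.2), and $N_s\ge cJ^{-20}d\ell^{-\beta}$, on $\mathcal E$,
$$\sum_{y\in I}\psi(y)\ge cb^{-1}\rho([\tau,2\tau])J^{-22}N_s\ge cJ^{-52}d\ell^{-p}.$$
We may thus take $\Psi=cJ^{-53}d\ell^{1-p}/K$. This is at least $cJ^{-53}\min(d/D,\sqrt d)\ge J^{-16}$. Lemma 4.2, with $N=J$, gives
$$\operatorname{sd}(F)+1\ge cJ^{-52}d\,\ell^{1/2-p}K^{-1/2}\ge cJ^{-52}dK^{-p}\ge cJ^{-52}\sqrt d.$$

*Part 2.* Block $i$, with node $\lambda$, contributes the term $(f(\lambda)-f(1))\xi_i$ to $Y$. This term is uncorrelated with all the other terms, so $\mathbb V[Y]\ge cN_1$. Together with part 1, this gives a number $v=J^{-C}\sqrt d$ such that
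$$\operatorname{sd}(Y-P_k)\ge v\qquad\text{whenever }\ell_k\le K/2,$$
including $k=0$.

We next show that small bias forces the error of the top level to have small variance. Let $F$ now belong to the top-level rule. Let $\bar\mu=\sum_i\delta_{\lambda_i}$ be the eigenvalue counting measure, and let $\bar\psi$ be the function that Lemma 2.2 associates with $\bar\mu$. By (2.5), $F(\mu)\le\mathbf z^T\bar\psi(\mathbf A)\mathbf z$. This positive semidefinite quadratic form has mean $F(\bar\mu)$, so $\mathbb E F(\mu)^2\le3F(\bar\mu)^2$.

On $\mathcal E$ we have $\mu\ge\bar\mu/2$, and hence $F(\mu)\ge F(\bar\mu)/2$. It follows that $\mathbb EF(\mu)\ge F(\bar\mu)/4$. The absolute bias of $\Gamma$ is $\mathbb EF(\mu)\le\varepsilon$. Therefore
$$\operatorname{sd}(Y-P_L)\le4\sqrt3\,\varepsilon\le7\varepsilon.$$

Suppose that $\varepsilon\le v/14$, and let $j$ be the last index with $\ell_j\le K/2$. Then $\operatorname{sd}(P_L-P_j)\ge v/2$, so in particular $j<L$. By Lemma 2.1, the cost is at least $Kv^2/(8\varepsilon^2)\ge J^{-C}dD/\varepsilon^2$. ∎

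**Remark 1.** Sharing probes between levels does not avoid the bound. Suppose that level $k$ uses the first $m_k$ probes of one sequence, with $m_1\ge\dots\ge m_L$. As in the coupled estimator of [11], the variance is then
$$\sum_{k=0}^{L-1}\mathbb V[P_L-P_k]\Big(\frac1{m_{k+1}}-\frac1{m_k}\Big),\qquad \frac1{m_0}:=0.$$
The terms with $k\le j$ sum to at least $v^2/(4m_{j+1})$, and the cost is at least $m_{j+1}K/2$.

### 4.5 Comparison on the same matrix

The Gauss rule of depth $\lceil D\rceil$ is exact on our matrix. Single-level Lanczos therefore already attains the bound of Theorem 4.1 up to logarithmic factors. Chebyshev lower levels do much better.

**Corollary 4.5.** *Let $\mathbf A$ be the matrix of Theorem 4.1, and let $\varepsilon^2=d/D$. Every multilevel estimator with Gauss-type levels and error $\varepsilon$ costs at least $J^{-C}D^2$. In contrast:*

1. *In case (P), Chebyshev levels with a Gauss top level attain error $\varepsilon$ at cost $O(D)$.*
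2. *In case (L), where $D=\sqrt d$, Chebyshev levels alone attain error $\varepsilon$ at cost $O(\sqrt d\log^3d)$.*

*Proof.* The lower bound is Theorem 4.1. Part 1 is Theorem 3.1(3) with $n=\lceil D\rceil$.

For part 2, put $\gamma=(\sqrt{1+1/d}-\sqrt{1/d})^2$, so that $1-\gamma\asymp d^{-1/2}$. With $x=\sin^2(\varphi/2)$,
$$f(x)=-\log(4\gamma)-2\sum_{k\ge1}\frac{\gamma^k}k\cos k\varphi.$$
The tail $|f(x)-f_\ell(x)|$ is at most $C\log d$. By Abel summation, it is also at most $2/(\ell\sqrt x)$. Multiplying these two bounds gives
$$\|(f-f_\ell)(\mathbf A)\|_F^2\le\frac{C\log d}{\ell}\sum_i\lambda_i^{-1/2}\le\frac{Cd\log d}\ell.$$
The last step uses
$$\sum_i\lambda_i^{-1/2}\le d+CJ\log J\sum_s2^sN_s+CJK\log K\le Cd.$$

Take $\ell_k=2^{k-1}$, stopping at $\ell_L=O(\sqrt d\log d)$ so that the bias is below $1/2$. Since $f_1$ is bounded, $V_k\le Cd\log d/\ell_k$ for every $k$. With $C'$ large, the sample sizes $m_k=\lceil C'Ld\log d/(\varepsilon^2\ell_k)\rceil$ give variance at most $\varepsilon^2/2$. The cost is $O(d\log^3d/\varepsilon^2+\ell_L)$. ∎

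## 5. Lower bounds for terminating rules

One could hope to escape Theorem 4.1 by extracting a different number from the Lanczos coefficients. We show that, for Rademacher probes and parameters fixed in advance, this fails for any rule that keeps one basic feature of Lanczos quadrature. Throughout this section we are in case (P).

A Lanczos run of depth $\ell$ determines the moments of $\mu$ through degree $2\ell$. Call an arbitrary function $R$ of these moments a *terminating rule of depth $\ell$* if $R=\int f\,d\mu$ whenever $\mu$ is a measure on $[0,1]$ with at most $\ell$ atoms. We regard $P_0=0$ as a terminating rule of depth $0$.

The Gauss and Radau rules are terminating, and so are their averages. So is any rule that integrates $f$ against a positive measure with the given moments, because a measure with at most $\ell$ atoms is determined by them.

We use the alternating measure
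$$\sigma_n=\sum_{j=0}^nv_j\,\delta_{\sin^2(j\pi/2n)},\qquad v_0=1,\quad v_n=(-1)^n,\quad v_j=2(-1)^j\ \ (0<j<n).$$
Such Chebyshev constructions are standard in moment-matching lower bounds; see, for example, [8]. The integral of $T_k(1-2x)$ against $\sigma_n$ is $2n$ if $k$ is an odd multiple of $n$, and zero otherwise. Thus $\sigma_n$ annihilates polynomials of degree less than $n$, and (2.1) gives
$$\Big|\int f\,d\sigma_n\Big|\asymp n^{-p}.\tag{5.1}$$

A *move* will mean the transfer of weight $2$ from some point to $0$.

**Lemma 5.1.** *For $J\le\ell\le5D$, there are positive measures $\mu^+$ and $\mu^-$ on $[0,1]$, with integer weights and total mass $d$, such that:*

1. *Their moments agree through degree $2\ell$.*
2. *We have $|\int f\,d(\mu^+-\mu^-)|\ge cJ^{-3}d\ell^{-p}$.*
3. *Each has at most $\ell+J$ atoms, counting $0$, and is reduced to at most $\ell$ atoms by $J$ moves.*

*Proof.* Let $n=2\ell+1$ and $W=\lfloor d/(2J)\rfloor$. Let $\sigma'$ be the image of $\sigma_J$ under $x\mapsto x/n^2$. Since $\sigma'$ annihilates polynomials of degree less than $J$, Taylor expansion and (2.2) show that $W\int T_k(1-2x)\,d\sigma'$ is negligible for $1\le k<n$.

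We cancel these integrals exactly by shifting the $n-1$ interior atoms of $\sigma_n$. Place them at $\sin^2(\varphi_j/2)$, and consider the map
$$\boldsymbol\varphi\longmapsto\Big(\sum_{j=1}^{n-1}2(-1)^j\cos k\varphi_j\Big)_{k=1}^{n-1}.$$
At the original angles $\varphi_j=j\pi/n$, its Jacobian has entries $-2k(-1)^j\sin(kj\pi/n)$. The matrix of sines is $\sqrt{n/2}$ times an orthogonal matrix, so the inverse Jacobian has norm at most $1$. Within Euclidean distance $n^{-4}$, the Jacobian changes by at most $2n^{5/2}n^{-4}\le1/2$ in norm.

By the contraction mapping theorem, any prescribed change of norm $u\le n^{-4}/2$ in the value of the map is produced by a shift of norm at most $2u$. A negligible shift therefore turns $\sigma_n$ into a measure $\tilde\sigma$ such that $W\sigma'+\tilde\sigma$ annihilates all polynomials of degree at most $2\ell$.

Collect the positive terms of $W\sigma'+\tilde\sigma$ into $\mu^+$, and the negative terms, with their sign reversed, into $\mu^-$. Each has mass $WJ+n\le d$. Add the remaining mass to both at $0$. This proves part 1.

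By (5.1), $|W\int f\,d\sigma'|\ge c(d/J)n^{-p}J^{-p}\ge cJ^{-3}d\ell^{-p}$, and this last quantity is at least $cJ^{-3}\sqrt d$. By (5.1) and the Hölder continuity of $f$, we have $\int f\,d\tilde\sigma=O(1)$. This proves part 2.

Each measure consists of $\ell$ atoms of weight $2$ and at most $J/2+3$ other atoms, counting $0$. Moving $J$ of the former to $0$ proves part 3. ∎

**Theorem 5.2.** *Assume case (P) and Rademacher probes.*

1. *For every terminating rule $R$ of depth $0\le\ell\le D$, there is a matrix with spectrum in $[0,1]$ and at most $\ell+2J$ distinct eigenvalues on which $\operatorname{sd}(R-Y)\ge J^{-C}\sqrt d$. If $\ell\ge J$, the bound improves to $cJ^{-4}d\ell^{-p}$.*
2. *Let $0<\varepsilon\le J^{-C}\sqrt d$. Fix a multilevel estimator whose levels are terminating rules, with rules and sample sizes independent of $\mathbf A$. If it has error $\varepsilon$ on every $\mathbf A$ with spectrum in $[0,1]$, then it costs at least $J^{-C}dD/\varepsilon^2$.*

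*Proof.* Write $E(\mu)=R-\int f\,d\mu$.

*Part 1, for $\ell\ge J$.* The rule takes the same value on the two measures of Lemma 5.1. So one of them has $|E|\ge cJ^{-3}d\ell^{-p}$. After $J$ moves, its error is zero. Some single move therefore changes $E$ by at least $cJ^{-4}d\ell^{-p}$.

The measures before and after this move are $\mu_0+2\delta_x$ and $\mu_0+2\delta_0$, where $\mu_0$ has integer weights and mass $d-2$. Let $\mathbf A$ be the direct sum of the block $x\mathbf U$ and a diagonal matrix with eigenvalue counting measure $\mu_0$. A Rademacher probe produces each of the two measures with probability $1/2$. This proves the claim.

*Part 1, for $\ell<J$.* Put $n=2\ell+1$ and $N=\lfloor d/(2n)\rfloor$. For each $1\le j\le n$, give $\mathbf A$ a total of $N$ blocks $\sin^2(j\pi/2n)\,\mathbf U$, and pad with zeros. The weights at the nonzero eigenvalues are $2b_j$, where the $b_j$ are independent $\operatorname{Bin}(N,1/2)$ variables. The total mass is always $d$.

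Let $u=\lfloor\sqrt N/(4n)\rfloor$. Replacing each $b_j$ by $b_j+uv_j$ adds $2u\sigma_n$ to $\mu$. This preserves the moments through degree $2\ell$, so it subtracts $\Delta=2u\int f\,d\sigma_n$ from $E$. By (5.1), $|\Delta|\ge J^{-C}\sqrt d$.

A unit shift changes the law $\operatorname{Bin}(N,1/2)$ in total variation by its largest point mass, which is at most $N^{-1/2}$. The laws of $E$ and $E-\Delta$ are thus within $2nu/\sqrt N\le1/2$ of each other. The events $|E-\mathbb EE|<|\Delta|/2$ and $|E-\Delta-\mathbb EE|<|\Delta|/2$ are disjoint, so the first has probability at most $3/4$. Hence $\operatorname{sd}(E)\ge|\Delta|/4$.

*Part 2.* Suppose that $\ell_L\le4D$. Apply Lemma 5.1 with $\ell=\lceil4D\rceil$, and form diagonal matrices with eigenvalue counting measures $\mu^+$ and $\mu^-$. The estimator returns the same deterministic value on both. The two values of $\operatorname{tr}f(\mathbf A)$ differ by at least $cJ^{-3}\sqrt d>2\varepsilon$, which is a contradiction. Therefore $\ell_L>4D$.

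Let $j$ be the last index with $\ell_j\le D$, and take the matrix that part 1 provides for $P_j$. It has at most $4D$ distinct eigenvalues, so $P_L=Y$. Lemma 2.1 now gives the result. ∎

**Remark 2.** The restriction to Rademacher probes cannot be dropped from Theorem 5.2. Consider the rule that returns $Y$ when the Lanczos process terminates and the Chebyshev value otherwise. With Gaussian probes, termination at a given depth is almost surely determined by $\mathbf A$ alone. This rule therefore attains the bound of Theorem 3.1(2). Theorem 4.1 needs no such restriction.

## 6. Conclusion

For $f(x)=x^{p/2}$ with $1/2<p<2$ and $\varepsilon\le\sqrt d/\operatorname{polylog}d$, the worst-case cost of multilevel trace estimation with Gauss-type levels is $d^{1+1/(2p)}/\varepsilon^2$, up to logarithmic factors. Optimal level selection does not lower it. The loss is avoided by using Chebyshev approximations at the lower levels and Lanczos quadrature only at the top. A Lanczos run already determines the required Chebyshev moments [2], so one run per probe suffices.

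Our lower bounds are asymptotic. The powers of $\log d$ are large and have not been optimized, and we have not tested how often the effect arises in applications. It also remains open whether Theorem 5.2 holds when the depths and sample sizes may depend on the matrix.
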